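# A Short Proof of the Iteration Bounds for Incrementally Updated Spectral Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charisopoulos, Benson and Damle bounded the number of iterations that a warm-started eigensolver needs to update the leading eigenspace of a changing matrix. Their proof combines four convergence theorems with perturbation theorems for eigenspaces and Ritz values. We give a direct proof from one polynomial identity and one residual inequality. The printed statement needs some corrections, which we justify by counterexamples and incorporate. We also prove their estimate for Gaussian updates without chaining.

## 1. Introduction

Spectral clustering and PCA summarize data by the leading $r$-dimensional eigenspace of a symmetric matrix. When the data change a little, the old eigenspace is a natural starting point for computing the new one. It is then useful to know the cost of the update in advance.

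### 1.1. Bounds for data that change

The main result of Charisopoulos, Benson and Damle [2, Corollary 3.7] predicts this cost for subspace iteration and for a block Krylov method. Its proof uses the Davis–Kahan theorem [3], a Ritz value theorem [1], two convergence theorems for a given starting block [5, 13], and two for a random one [6, 15]. We know of no later simplification.

The block Krylov case has a further difficulty. Angle bounds such as [13, Theorem 6.1] and [4, Theorem 2.1] concern the entire Krylov space, whereas the method returns $r$ Ritz vectors. General bounds that pass from the space to its Ritz vectors lose a gap-dependent factor; see [10] and the references there.

### 1.2. Contribution

We prove the result without using any of these theorems, and for the Ritz vectors actually returned. There are three steps.

1. One identity, (2.1), covers both solvers and both kinds of starting block.
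2. One inequality, Lemma 2.1, bounds both the motion of the eigenspace and the error of Ritz extraction.
3. Interlacing transfers eigenvalue decay to the deflated matrix without loss.

These tools are classical. Identity (2.1) underlies [4, 6, 8, 12, 13], and Lemma 2.1 is the Sylvester equation argument of [3]. The min–max step in Lemma 3.1 is standard, as in [11, Theorem 3.3]. To avoid the gap-dependent factor, we multiply a Chebyshev polynomial by a Fejér kernel. Damped polynomial filters are well known [9], although we have not seen this product used for this purpose.

We read the shift convention of [2, §2] as making the matrices positive semidefinite, so that ordering eigenvalues by value and by magnitude agree. Theorem 3.3 keeps the quantities $d_t$ and $\rho_t$ of [2] and makes four corrections.

- The printed hypothesis $\lambda_r-\lambda_{r+1}<\|E\|/2$ has the gap and $\|E\|$ interchanged. We assume only $\rho_t>1$, without which the iteration counts are meaningless.
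- Skipped updates let the error accumulate. We measure the perturbation from the last refresh. The error is then at most $\varepsilon$ after a refresh and $2\varepsilon$ in between.
- The seed is itself inexact, so $d_t$ must sometimes be replaced by $d_t+\varepsilon$.
- The Krylov rate $\sqrt{\rho-1}$ fails for very large $\rho$. We retain it for $\rho\le121$ and cap it beyond.

Appendix B.2 shows that the printed statement is false in each of the last three respects.

### 1.3. Notation

Norms are spectral, logarithms are natural, and $0<\varepsilon<1$. For an $n\times n$ matrix $A\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, write
$$A=V\Lambda V^\top+V_\perp\Lambda_\perp V_\perp^\top,$$
where $V$ holds the $r$ leading eigenvectors. For $n\times r$ matrices with orthonormal columns,
$$\operatorname{dist}(X,Y)=\|XX^\top-YY^\top\|=\|(I-YY^\top)X\|.$$
For $\rho>1$, put
$$\omega(\rho)=\min\{\sqrt{\rho-1},\ 2\operatorname{arccosh}\rho\}.$$
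Then $\omega(\rho)=\sqrt{\rho-1}$ for $\rho\le121$. It suffices to check this at $\rho=121$, because $\operatorname{arccosh}(1+s^2)=2\operatorname{arcsinh}(s/\sqrt2)$ is concave in $s\ge0$ and vanishes at $0$. Appendix A lists the standard facts we use.

## 2. Iterative eigensolvers

Given a starting block $X$ and $k\ge1$, both solvers return the leading Ritz pairs of $A$ on a search space. *Subspace iteration* uses the range of $A^kX$. The *block Krylov method* uses the range of $[AX,A^3X,\dots,A^{2k+1}X]$.

The search space therefore contains the columns of $f(A)X$, where $f(x)=x^k$ in the first case and $f$ is any odd polynomial of degree at most $2k+1$ in the second. If $AS=SD$, $AS'=S'D'$ and $f(D)$ is invertible, then
$$f(A)(S+S'F)f(D)^{-1}=S+S'G,\qquad G=f(D')\,F\,f(D)^{-1}. \tag{2.1}$$

**Lemma 2.1.** *Let $Y$ hold $r$ leading eigenvectors of $H\succeq0$, and suppose $\lambda_{r+1}(H)\le b$. Let $D$ be diagonal with entries at least $a>b$. Then, for every $W$,*
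$$\|(I-YY^\top)W\|\le\frac{\|HW-WD\|}{a-b}.$$

*Proof.* For $Z=(I-YY^\top)W$ we have $\|ZD\|\ge a\|Z\|$ and $\|HZ\|\le b\|Z\|$. Also $HZ-ZD=(I-YY^\top)(HW-WD)$. ∎

**Proposition 2.2.** *Let $A\succeq0$ satisfy $\lambda_r\ge\rho b$ and $\lambda_{r+1}\le b$, where $b>0$ and $\rho>1$. Suppose $\operatorname{dist}(X,V)\le d$ with $2\varepsilon\le d<1$, and put $\Delta=d/\sqrt{1-d^2}$. The $r$ leading Ritz vectors $Y$ satisfy $\operatorname{dist}(Y,V)\le\varepsilon$ once*
$$k\ge\begin{cases}\dfrac{\log(\Delta/\varepsilon)}{\log\rho}&\text{for subspace iteration},\\[3mm] \dfrac{1+\log(\Delta/\varepsilon)}{\omega(\rho)}&\text{for the block Krylov method}.\end{cases} \tag{2.2}$$

*Proof.* Scale so that $b=1$. Since $\|V_\perp^\top X\|\le d$ and $\sigma_{\min}(V^\top X)\ge\sqrt{1-d^2}$, we have $X(V^\top X)^{-1}=V+V_\perp F$ with $\|F\|\le\Delta$. By (2.1), the search space contains
$$W=V+V_\perp G,\qquad G=f(\Lambda_\perp)Ff(\Lambda)^{-1},$$
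and
$$\operatorname{dist}(Y,V)\le\|G\|+\|(I-YY^\top)W\|. \tag{2.3}$$

*Subspace iteration.* Here $W$ and $Y$ have the same range, so (2.3) gives $\operatorname{dist}(Y,V)\le\Delta\rho^{-k}\le\varepsilon$.

*Block Krylov method.* Put $s=\sqrt{\rho-1}$, and let $P$ be the orthogonal projector onto the search space. The columns of $Y$ are leading eigenvectors of $H=PAP$, and $\lambda_{r+1}(H)\le1$ by interlacing. Moreover,
$$HW-W\Lambda=PV_\perp(\Lambda_\perp G-G\Lambda).$$
Lemma 2.1 and (2.3) give
$$\operatorname{dist}(Y,V)\le\|G\|+\frac{\|(I-\Lambda_\perp)G\|}{s^2}+\frac{\|G(\Lambda-I)\|}{s^2}. \tag{2.4}$$

With $T_i$ and $U_i$ the Chebyshev polynomials of the first and second kinds, choose
$$f=\Big(\frac{U_j}{j+1}\Big)^2\,T_{2(k-j)+1},\qquad j=\Big\lfloor\frac{\log2}{s}\Big\rfloor\le k.$$
This polynomial is odd, has degree $2k+1$, and satisfies $f(1)=1$. On $[0,1]$,
$$|f(x)|\le1,\qquad (1-x)|f(x)|\le\frac1{(j+1)^2}\le\frac{s^2}{(\log2)^2}\le2.082\,s^2.$$
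All its roots are real and less than $1$, so $f$ is increasing and convex on $[1,\infty)$. With $g=f(\rho)$, it follows that for $y\ge\rho$,
$$f(y)\ge g,\qquad f(y)\ge(g-1)(y-1)/s^2.$$
Substituting these four bounds into (2.4) gives
$$\operatorname{dist}(Y,V)\le\Delta\Big(\frac{3.082}{g}+\frac1{g-1}\Big). \tag{2.5}$$

It remains to bound $g$. Put $L=\Delta/\varepsilon\ge2$ and $\varphi=\operatorname{arccosh}\rho$. Since $\operatorname{arcsinh}x\ge\log(1+x)\ge2x/(2+x)$ for $x\ge0$, we have $\varphi\ge2\sqrt2\,s/(2+s)$. Since $\omega(\rho)=\min\{s,2\varphi\}$, condition (2.2) gives $k-j\ge(1+\log(L/2))/\omega(\rho)$, and hence
$$(2(k-j)+1)\varphi\ \ge\ \varphi+\frac{2\varphi}{s}+\log\frac L2\ \ge\ 2\sqrt2+\log\frac L2.$$
Therefore
$$g\ge T_{2(k-j)+1}(\rho)\ge\tfrac14e^{2\sqrt2}L\ge4.22L,\qquad g-1\ge3.72L.$$
As $3.082/4.22+1/3.72<1$, the right side of (2.5) is at most $\Delta/L=\varepsilon$. ∎

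## 3. Tracking the subspace under incremental updates

Fix the subspace dimension $r$ and the number $q\ge1$ of additional eigenvalues to be tracked.

**Assumption 1.** The matrices $A_{(0)},A_{(1)},\dots$ are positive semidefinite. Their $r$ leading eigenvectors are denoted by $V_{(t)}$.

**Assumption 2.** There is $\gamma>0$ such that each $A_{(t)}$ satisfies $\lambda_{r+q}\ge(1+\gamma)\lambda_{m+1}$ for some $m$ with $r+q\le m<n$.

The second is the decay assumption of [2] at index $r+q$. It is used only for the higher order eigenvalues.

### 3.1. Outline of the method

Following the tolerances in [2], call estimates $\hat V,\hat\lambda_r,\dots,\hat\lambda_{r+q}$ *accurate for $A$* if
$$\operatorname{dist}(\hat V,V)\le\varepsilon,\qquad|\hat\lambda_r-\lambda_r|\le\varepsilon^2\|A\|,\qquad|\hat\lambda_{r+i}-\lambda_{r+i}|\le2\varepsilon^2\|A\|\quad(1\le i\le q).$$
The method starts with accurate estimates for $A_{(0)}$. At time $t$, let $A$ be the matrix for which the estimates were last computed, and set
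$$E=A_{(t)}-A,\qquad a=\hat\lambda_r-\varepsilon^2\|A\|,\qquad b=\hat\lambda_{r+1}+2\varepsilon^2\|A\|.$$
The two computable quantities of [2] are
$$d_t=\frac{2\sqrt{\varepsilon\|E\|^2+\|E\hat V\|^2}}{a-b},\qquad\rho_t=\frac{a-\|E\|}{b+\|E\|},$$
where $d_t=\infty$ if $a\le b$. When $a>b$, also put $\theta=\|E\|/(a-b)$.

If $d_t\le\varepsilon$, the estimates are kept. Otherwise they are refreshed in two phases.

1. Run a solver on $A_{(t)}$ from $\hat V$ to obtain the new subspace $Y$ and its Ritz values.
2. Run a solver on $(I-YY^\top)A_{(t)}(I-YY^\top)$ from an $n\times\ell$ standard Gaussian block $\Omega$, with $m\le\ell\le n$. Its leading Ritz values are the new $\hat\lambda_{r+1},\dots,\hat\lambda_{r+q}$.

### 3.2. Detailed analysis

#### 3.2.1. The higher order eigenvalues

**Lemma 3.1.** *Let $A\succeq0$ satisfy the inequality in Assumption 2, and let $\operatorname{dist}(Y,V)\le\varepsilon$. Put $\Pi=I-YY^\top$ and $B=\Pi A\Pi$. Let $Q$ hold $m$ leading eigenvectors of $B$, let $Q_\perp$ hold the rest, and set*
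$$C=\|Q_\perp^\top\Omega\,(Q^\top\Omega)^\dagger\|.$$
*Run a solver on $B$ from $\Omega$ for $k'\ge1$ iterations, where*
$$k'\ge\begin{cases}\dfrac{\log(C/\varepsilon)}{\log(1+\gamma)}&\text{for subspace iteration},\\[3mm] \dfrac{\log(2C/\varepsilon)}{\omega(1+\gamma)}&\text{for the block Krylov method}.\end{cases} \tag{3.1}$$
*Almost surely, the Ritz values satisfy $|\mu_i-\lambda_{r+i}|\le\varepsilon^2\|A\|$ for $1\le i\le q$. Moreover, for $0<\eta<1$ and $p=\ell-m$, with probability at least $1-\eta$,*
$$C\le\frac{e\sqrt\ell}{p+1}\Big(\frac2\eta\Big)^{1/(p+1)}\Big(\sqrt{n-\ell+p}+\sqrt\ell+\sqrt{2\log(2/\eta)}\Big). \tag{3.2}$$

The right side of (3.2) is the constant that [2] takes from [6]. For the Krylov method, [2] specifies only a constant depending on the starting block.

*Proof.* Write $\beta_i=\lambda_i(B)$ and fix $i\le q$. The matrix $B$ differs from $\Pi V_\perp\Lambda_\perp V_\perp^\top\Pi$ by $(\Pi V)\Lambda(\Pi V)^\top$, whose norm is at most $\varepsilon^2\|A\|$. Interlacing and Weyl's inequality give
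$$\lambda_{r+i}\le\beta_i\le\lambda_{r+i}+\varepsilon^2\|A\|,\qquad(1+\gamma)\beta_{m+1}\le(1+\gamma)\lambda_{m+1}\le\beta_i.$$
It thus suffices to prove $\beta_i/(1+\varepsilon^2)\le\mu_i\le\beta_i$. The upper bound is interlacing. For the lower bound we may assume $\beta_i>0$ and scale so that $\beta_i=1+\gamma$. Then $\beta_{m+1}\le1$.

Almost surely $Q^\top\Omega$ has full row rank. The first $i$ columns of $\Omega(Q^\top\Omega)^\dagger$ then equal $Q_i+Q_\perp F$, where $Q_i$ holds the first $i$ columns of $Q$ and $\|F\|\le C$. Apply (2.1) with $f=x^{k'}$ or $f=T_{2k'+1}$. By (3.1), the search space contains $Q_i+Q_\perp G$ with
$$\|G\|\le C/f(1+\gamma)\le\varepsilon.$$
Since $B\succeq0$, its Rayleigh quotient is at least $\beta_i/(1+\varepsilon^2)$ on the $i$-dimensional range of $Q_i+Q_\perp G$. The min–max principle gives the lower bound.

Finally, $Q_\perp^\top\Omega$ and $Q^\top\Omega$ are standard Gaussian. Applying (A.1) and (A.2), each with failure probability $\eta/2$, proves (3.2). ∎

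#### 3.2.2. The quality of the seed

**Lemma 3.2.** *If the estimates are accurate for $A$ and $2\|E\|<a-b$, then*
$$\lambda_r(A_{(t)})\ge a-\|E\|,\qquad\lambda_{r+1}(A_{(t)})\le b+\|E\|,\qquad\operatorname{dist}(\hat V,V_{(t)})\le\varepsilon+\frac{d_t}{2(1-\theta)}.$$

*Proof.* Accuracy gives $\lambda_r(A)\ge a$ and $\lambda_{r+1}(A)\le b$, so the first two claims follow from Weyl's inequality. As in [2], $VV^\top\preceq\hat V\hat V^\top+\varepsilon I$ gives $\|EV\|^2\le\|E\hat V\|^2+\varepsilon\|E\|^2$. Since $A_{(t)}V-V\Lambda=EV$, Lemma 2.1 yields
$$\operatorname{dist}(V,V_{(t)})\le\frac{\|EV\|}{a-b-\|E\|}\le\frac{d_t}{2(1-\theta)}.$$
Now add $\operatorname{dist}(\hat V,V)\le\varepsilon$. ∎

#### 3.2.3. The iteration bounds

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and suppose that the estimates held at time $t$ are accurate for $A$.*

*(a) If $d_t\le\varepsilon$, then $\operatorname{dist}(\hat V,V_{(t)})\le2\varepsilon$.*

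*(b) Suppose $d_t>\varepsilon$ and $\rho_t>1$. Set*
$$d=\begin{cases}d_t&\text{if }(1-2\theta)d_t\ge2\varepsilon,\\ d_t+\varepsilon&\text{otherwise},\end{cases}$$
*and suppose $d<1$. Then the first phase reaches $\operatorname{dist}(Y,V_{(t)})\le\varepsilon$ after any number of iterations satisfying (2.2), with $\rho=\rho_t$ and $\Delta=d/\sqrt{1-d^2}$.*

*(c) Once $\operatorname{dist}(Y,V_{(t)})\le\varepsilon$, any number of second-phase iterations satisfying (3.1) almost surely makes all the new estimates accurate for $A_{(t)}$. The hypothesis of the theorem is thus restored.*

*Proof.* In case (a), $2\sqrt\varepsilon\,\theta\le d_t\le\varepsilon$. Hence $\theta<1/2$, and Lemma 3.2 gives the claim.

In case (b), $\rho_t>1$ means $2\|E\|<a-b$. Lemma 3.2 gives
$$\operatorname{dist}(\hat V,V_{(t)})\le d_t+\varepsilon-\frac{(1-2\theta)d_t}{2(1-\theta)}\le d.$$
Both choices of $d$ are at least $2\varepsilon$. Proposition 2.2 therefore applies to $A_{(t)}$, with $b+\|E\|$ in place of $b$.

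For (c), let $\lambda_r=\lambda_r(A_{(t)})$. Then
$$Y^\top A_{(t)}Y\succeq\lambda_r\,Y^\top V_{(t)}V_{(t)}^\top Y\succeq(1-\varepsilon^2)\lambda_rI.$$
With interlacing, this gives $(1-\varepsilon^2)\lambda_r\le\hat\lambda_r\le\lambda_r$. Lemma 3.1 handles the remaining eigenvalues. ∎

**Remark 1.** For $\rho_t\le121$, the first case of (b) gives exactly the counts printed in [2]. This case applies, for instance, when $\theta\le1/4$ and $d_t\ge4\varepsilon$. In the second case $d<2d_t$. Running the method with tolerance $\varepsilon/2$ keeps the error at most $\varepsilon$ at every time.

## 4. Application to Gaussian updates

The longest proof in [2] is that of its Proposition 4.2, which concerns PCA under Gaussian noise. It controls the perturbed singular values through covering numbers and Dudley's inequality. Weyl's inequality suffices, because the numerator of the claimed bound has enough slack to absorb the loss in the denominator.

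Let $A$ now be any $n\times n$ matrix with $\delta=\sigma_r-\sigma_{r+1}>0$, and let $E$ have independent $\mathcal N(0,n^{-2})$ entries. Let $U,V$ and $\tilde U,\tilde V$ hold the $r$ leading left and right singular vectors of $A$ and $A+E$.

**Proposition 4.1.** *Let $C_A=225/\delta$. With probability at least $1-3e^{-n/8}$,*
$$\max\{\operatorname{dist}(U,\tilde U),\operatorname{dist}(V,\tilde V)\}\le\frac{2/\sqrt n+\sqrt r/n}{\delta-(C_A+\log n)/n},$$
*provided the denominator is positive. In fact, if $\delta\ge15/\sqrt n$, the denominator may be replaced by $\delta$.*

The proof is in Appendix B.1.

## 5. Discussion

The iteration bounds of [2] follow from writing the starting block in an eigenbasis and applying a polynomial. The only additional step is Ritz extraction, which is handled by the same inequality that bounds the motion of the eigenspace.

We do not claim that the corrections are the smallest possible. In particular, Example 2 shows that subspace iteration needs an allowance for the error of the seed. It leaves open whether the block Krylov count needs one.

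## Appendix A. Standard facts

**Linear algebra** [5, Chapter 8]. Let $A$ and $E$ be symmetric.

- *Min–max:* $\lambda_i(A)$ is the maximum, over $i$-dimensional subspaces, of the smallest Rayleigh quotient on the subspace.
- *Weyl:* $|\lambda_i(A+E)-\lambda_i(A)|\le\|E\|$. The same holds for singular values of arbitrary matrices.
- *Interlacing:* if $Z$ has $n-c$ orthonormal columns, then $\lambda_{i+c}(A)\le\lambda_i(Z^\top AZ)\le\lambda_i(A)$.

**Chebyshev polynomials.** They are defined by $T_j(\cos x)=\cos jx$ and $U_j(\cos x)=\sin((j+1)x)/\sin x$. Both have degree $j$, the parity of $j$, and all their roots in $(-1,1)$. On $[-1,1]$,
$$|T_j|\le1,\qquad|U_j|\le U_j(1)=j+1,\qquad(1-x^2)U_j(x)^2\le1.$$
Also $T_j(\cosh\varphi)=\cosh j\varphi\ge e^{j\varphi}/2$.

**Gaussian matrices** [7, Propositions 10.1, 10.3 and A.3]. If $\Gamma$ is an $m\times\ell$ standard Gaussian matrix and $x>0$, then
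$$\mathbb P\{\|\Gamma\|>\sqrt m+\sqrt\ell+x\}\le e^{-x^2/2}. \tag{A.1}$$
If also $2\le m\le\ell$, then a bound of Chen and Dongarra gives
$$\mathbb P\Big\{\|\Gamma^\dagger\|>\frac{e\sqrt\ell}{\ell-m+1}\,x\Big\}\le x^{-(\ell-m+1)}. \tag{A.2}$$

## Appendix B. Deferred proofs

### B.1. Proof of Proposition 4.1

A positive denominator forces $\delta^2>225/n$, so it suffices to prove the last assertion. We first recall Wedin's argument [14]. Put
$$X=\tilde U_\perp^\top U,\qquad Y=\tilde V_\perp^\top V,\qquad z=\max\{\|X\|,\|Y\|\},\qquad\nu=\max\{\|EV\|,\|E^\top U\|\}.$$
The quantity to be bounded is $z$. Let $\Sigma$ hold the leading singular values of $A$, and $\tilde\Sigma_\perp$ the trailing ones of $A+E$. Then
$$X\Sigma=\tilde\Sigma_\perp Y-\tilde U_\perp^\top EV,\qquad Y\Sigma=\tilde\Sigma_\perp X-\tilde V_\perp^\top E^\top U.$$
Taking norms and using Weyl's inequality gives $(\delta-\|E\|)z\le\nu$.

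Put $N=2/\sqrt n+\sqrt r/n\le3/\sqrt n$. The matrices $nE$, $nEV$ and $nE^\top U$ are standard Gaussian. By (A.1) with $x=\sqrt n/2$, with probability at least $1-3e^{-n/8}$,
$$\|E\|\le\frac5{2\sqrt n}\le\frac\delta6,\qquad\nu\le N-\frac1{2\sqrt n}\le\frac{5N}6.$$
Hence $z\le N/\delta$. ∎

### B.2. Counterexamples to the printed statement

In each example $r=1$ and the stored eigenvalues are exact. Padding with zero rows and columns makes the updates low rank and ensures the decay assumption. For the first two examples, put $v(\alpha)=(\cos\alpha,\sin\alpha)^\top$ and $A[\alpha]=3I+v(\alpha)v(\alpha)^\top$. The matrix $A[\alpha]-A[\alpha']$ has eigenvalues $\pm\sin(\alpha-\alpha')$.

**Example 1 (skipped updates).** Let $\varepsilon\le1/10$, $\alpha=\arcsin(\varepsilon/4)$, $A_{(t)}=A[t\alpha]$ and $\hat V=v(0)$. If $E$ is only the latest increment, as in [2], then at every step
$$d_t=\frac{\varepsilon\sqrt{1+\varepsilon}}{2(1-12\varepsilon^2)}<\varepsilon.$$
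No refresh ever occurs, while the error $|\sin t\alpha|$ comes close to $1$.

**Example 2 (inexact seed).** Let $A_{(0)}=A[0]$, $A_{(1)}=A[-\arcsin(\varepsilon/2)]$ and $\hat V=v(\arcsin\varepsilon)$. Then
$$d_1=\frac{\varepsilon\sqrt{1+\varepsilon}}{1-12\varepsilon^2}>\varepsilon.$$
As $\varepsilon\to0$, we have $d_1/\varepsilon\to1$ and $\rho_1\to4/3$, so the printed bound allows a single subspace iteration. That iteration multiplies the tangent of the error angle by $3/4$. The resulting error is $(9/8+o(1))\varepsilon>\varepsilon$.

**Example 3 (very large ratios).** Let $A_{(1)}=\operatorname{diag}(M,2,1)$ with $M$ large, let $\varepsilon=M^{-5}$, and let $\hat V$ be the unit vector along $(M,1,1)^\top$. Put $A_{(0)}=RA_{(1)}R^\top$, where $R$ is the plane rotation taking $e_1$ to $\hat V$.

Since $\|R-I\|=O(1/M)$, we have $\|E\|=O(1)$ and $\rho_1\asymp M$. The definition of $d_1$ and Lemma 3.2 give $d_1\asymp1/M$. The printed Krylov bound is therefore $O(\log M/\sqrt M)$, which allows $k=1$.

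Every vector in that search space has the form $(Mf(M),f(2),f(1))^\top$, with $f$ odd of degree at most $3$. The values $f(1)$ and $f(2)$ determine $f$ linearly, so
$$|Mf(M)|=O(M^4)\max\{|f(1)|,|f(2)|\}.$$
The error is thus at least a constant times $M^{-4}$, which exceeds $\varepsilon$ for large $M$.
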